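# Low-Multilinear-Rank Tensor Completion from a Weak Warm Start

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Bian, Zhang and Cai (2025) proved that preconditioned Riemannian gradient descent (PRGD) completes a third-order tensor from about $n^{3/2}\kappa^5\log^3 n$ entries, given an incoherent start within distance $\sigma_{\min}/(C\sqrt r)$. We determine how many entries are needed when the start is far worse. Suppose only that one of its factor subspaces has overlap $\delta$ with the true one. This holds for every start within distance $\sqrt{1-\delta^2}\,\sigma_{\min}$. For fixed rank and incoherence, we give a polynomial-time iteration that converges linearly to the tensor from

$$O(n\log n+n/\delta^2)$$

entries, whatever the condition number. The start may be coherent and may depend on the sample. The iteration is stable under noise, and after logarithmically many rounds PRGD can take over. Under the noisy 3-XOR conjecture, the term $n/\delta^2$ is optimal up to a constant among noise-tolerant polynomial-time algorithms, for $\delta\ge n^{-1/4+\alpha}$ and any fixed $\alpha>0$.

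## 1. Introduction

Multiway data in imaging, recommendation and network analysis are often observed only in part. Tensor completion asks for a tensor $\mathcal X_*\in\mathbb R^{n_1\times n_2\times n_3}$ given its entries on a set $\Omega$. When $\mathcal X_*$ has multilinear rank $\boldsymbol r=(r_1,r_2,r_3)$, the natural formulation is

$$\min_{\mathcal X}\ \tfrac12\|\mathscr P_\Omega(\mathcal X-\mathcal X_*)\|_F^2\quad\text{s.t.}\quad\operatorname{rank}(\mathcal X)=\boldsymbol r,\tag{1}$$

where $\mathscr P_\Omega$ sets the entries outside $\Omega$ to zero. Throughout, each entry lies in $\Omega$ independently with probability $p$, and $m=pn_1n_2n_3$.

### 1.1. Related Works

Guarantees for (1) fall into two groups. Those in the first need about $n^{3/2}$ entries, enough to compute a spectral initialization (Xia & Yuan, 2019; Tong et al., 2022; Wang et al., 2023). Barak & Moitra (2016) give evidence that this order is a computational barrier. Our starting point is Theorem 4.1 of Zhang et al. (2025). It shows that PRGD contracts by the factor $0.351$ from an incoherent start within distance $\sigma_{\min}/(C\sqrt r)$. The leading term of its sample size is $n^{3/2}r^{7/2}\nu^3\kappa^5\log^3n$, where $\nu$ is the spikiness. The barrier thus appears even though a good start is assumed.

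The second group reaches nearly linear sample size by using extra information.

- Wang et al. (2023, Theorem 6) obtain convergence from $O(n\log n)$ entries inside a ball of radius $O(\sqrt p\,\sigma_{\min})$.
- Yu & Xi (2022) assume a weakly correlated weight vector in every mode. They obtain a consistent, but not exact, estimate from $n^{1+\alpha}$ entries.
- Li & Ng (2026) assume a subspace for one mode whose error is at most $\kappa^{-2}/2$. They use $O(nr^8\kappa^8\log n)$ entries, and their error bound retains a term proportional to the subspace error.

The last two papers are the closest to ours, and we take from them the idea of contracting one mode against the side information. They leave a question open:

*How weak can a warm start be, and how many entries does exact recovery then require?*

Several other ingredients have precedents. Working scale by scale reduces the dependence on $\kappa$ in matrix completion (Hardt & Wootters, 2014; Cai, Lu & You, 2026). Bhojanapalli & Jain (2014) combine a spectral gap with row-wise isometry. Our discrepancy bound uses the light/heavy argument of Friedman, Kahn & Szemerédi (1989), applied to tensors by Zhou & Zhu (2021), in a norm resembling the incoherent spectral norm of Yuan & Zhang (2017). We also use the Fantope relaxation of projectors (Vu et al., 2013) and the sweep of higher-order orthogonal iteration. Our hard instances reveal some coordinates, as in the subset advice model of Ghoshal et al. (2024).

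### 1.2. Our Contributions

- *Recovery from a weak start.* Overlap $\delta$ in a single mode gives linear convergence to $\mathcal X_*$ from $O(\mu^4r^2n\log n+\mu^8r^{11/2}n/\delta^2)$ entries, where $\mu$ is the incoherence (Theorem 4.1). The admissible radius grows from $\sigma_{\min}/(C\sqrt r)$ to anything below $\sigma_{\min}$. The $n^{3/2}$ term, the condition number and the incoherence hypothesis on the start all disappear. No sample splitting is used.
- *Continuation by PRGD.* The new iteration solves semidefinite programs, so its rounds cost more than PRGD steps. Only $O(\log(n\kappa))$ rounds are needed before unmodified PRGD contracts by the factor $0.3$ (Corollary 4.3).
- *Optimality.* A reduction from noisy 3-XOR shows that noise-tolerant polynomial-time algorithms can improve neither the order $n/\delta^2$ nor the radius $\sigma_{\min}$ (Theorem 5.2).

**Notations.** Calligraphic letters denote tensors and script letters denote operators. We put $n=\max_k n_k$ and $r=\max_k r_k$. The spectral, nuclear and largest row norms of a matrix are $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_{2,\infty}$. The letter $C$ denotes large absolute constants, and $\lesssim$ hides an absolute constant. "With high probability" means with probability at least $1-Cn^{-10}$.

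## 2. Preliminaries

### 2.1. Tensor Operations and Tucker Format

Let $\mathscr M_k$ be the mode-$k$ matricization, so that $\mathscr M_k(\mathcal X\times_kB)=B\mathscr M_k(\mathcal X)$. The *mode-$k$ space* of $\mathcal X$ is the column space of $\mathscr M_k(\mathcal X)$. For $\mathcal X_*$ it has orthonormal basis $U_k^*$ and projector $P_k^*$. Set

$$\sigma_{\min}(\mathcal X)=\min_k\sigma_{r_k}(\mathscr M_k(\mathcal X)),\qquad\sigma_{\max}(\mathcal X)=\max_k\|\mathscr M_k(\mathcal X)\|.$$

Without an argument these refer to $\mathcal X_*$, and $\kappa=\sigma_{\max}/\sigma_{\min}$.

The truncated HOSVD $\mathscr H_{\boldsymbol r}(\mathcal W)$ projects each mode of $\mathcal W$ onto the leading $r_k$ left singular vectors of $\mathscr M_k(\mathcal W)$. Its mode spaces lie in those of $\mathcal W$. It satisfies $\|\mathscr H_{\boldsymbol r}(\mathcal W)-\mathcal W\|_F\le\sqrt3\|\mathcal W-\mathcal X_*\|_F$ (De Lathauwer et al., 2000). The operator $\operatorname{Trim}_\vartheta$ clips every entry to $[-\vartheta,\vartheta]$.

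### 2.2. Incoherence Condition

For a tensor of rank $\boldsymbol r$ with orthonormal factors $U_k$, let $\operatorname{Incoh}(\mathcal X)=\max_k\sqrt{n_k/r_k}\,\|U_k\|_{2,\infty}$. Put $\mu=\operatorname{Incoh}(\mathcal X_*)$. Let $\nu$ be an upper bound on the spikiness $\sqrt{n_1n_2n_3}\,\|\mathcal X_*\|_\infty/\|\mathcal X_*\|_F$. Then $\mu\le\nu\kappa$ (Zhang et al., 2025, Lemma 2.2).

**Definition 2.1** (Flatness). Fix a known number $K\ge\mu^2r$. A matrix or vector $F$ with $n_k$ rows is *flat* if $\|F\|_{2,\infty}^2\le K/n_k$.

In particular, each $P_k^*$ is flat.

### 2.3. Fixed-Multilinear-Rank Manifold and PRGD Algorithm

Let $\mathcal X$ have rank $\boldsymbol r$ and mode projectors $\Pi_k$. Every element of the tangent space $\mathbb T_{\mathcal X}$ of the rank-$\boldsymbol r$ manifold is an orthogonal sum

$$\mathcal T=\mathcal T\times_{k=1}^3\Pi_k+\sum_{k=1}^3\mathcal X\times_kB_k,\qquad B_k=(I-\Pi_k)B_k\Pi_k.\tag2$$

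**Algorithm 1** (PRGD, with the parameters in the proof of Zhang et al., 2025). For $t=0,1,\dots$:

1. Put $\mathcal G=\mathscr P_\Omega(\mathcal X^t-\mathcal X_*)$. Let $\lambda$ be the largest squared Frobenius norm of a slice of $\mathcal G$.
2. Put $G_k=\big(\lambda I+\operatorname{diag}(\mathscr M_k(\mathcal G)\mathscr M_k(\mathcal G)^\top)\big)^{1/6}$ and $\mathscr W\mathcal T=\mathcal T\times_{k=1}^3G_k$.
3. Find $\mathcal V\in\mathbb T_{\mathcal X^t}$ with $\langle\mathscr W\mathcal V,\mathcal T\rangle=\langle\mathcal G,\mathcal T\rangle$ for all $\mathcal T\in\mathbb T_{\mathcal X^t}$. Take $\mathcal V=0$ if $\mathcal G=0$.
4. Put $\mathcal W=\mathcal X^t-\lambda^{1/2}p^{-1}\mathcal V$ and $\mathcal X^{t+1}=\mathscr H_{\boldsymbol r}(\operatorname{Trim}_\vartheta\mathcal W)$, where $\vartheta=8\nu\|\mathcal W\|_F/(7\sqrt{n_1n_2n_3})$.

## 3. Anchored Initialization

We allow noise and observe $\mathscr P_\Omega\mathcal O$, where $\mathcal O=\mathcal X_*+\mathcal E$. The entries of $\mathcal E$ are independent, centered, bounded by $\tau$ in absolute value, and independent of $\Omega$. Problem (1) is the case $\tau=0$.

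### 3.1. Anchors

**Definition 3.1.** Let $0<\delta\le1$. A matrix $U$ with $n_1$ rows and at most $r$ columns, each of norm at most $1$, is a *$\delta$-anchor* if

$$\|\mathcal X_*\times_1U^\top\times_jx^\top\|_F\ge\delta\,\|\mathcal X_*\times_jx^\top\|_F\qquad\text{for }j=2,3\text{ and all }x\in\mathbb R^{n_j}.$$

**Lemma 3.2.**

1. If $U$ has at most $r$ orthonormal columns and overlap $\sigma_{r_1}(U^\top U_1^*)\ge\delta$, then it is a $\delta$-anchor.
2. Suppose $\mathcal X^{\rm w}$ has mode-1 rank at most $r_1$ and $\|\mathcal X^{\rm w}-\mathcal X_*\|_F\le\sqrt{1-\delta^2}\,\sigma_{\min}$. Then an orthonormal basis of its mode-1 space is a $\delta$-anchor.
3. If $U$ is a $\delta$-anchor and $\vartheta_0=2\delta^{-1}\sqrt{rK/n_1}$, then $\operatorname{Trim}_{\vartheta_0}U$ is a $\delta/2$-anchor.

An anchor detects every mode-2 and mode-3 direction of $\mathcal X_*$ in proportion to its size. The same anchor can therefore be reused at every error scale, which is how we avoid $\kappa$.

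### 3.2. Relaxed Projectors and a Test Norm

We replace incoherent projectors by the convex sets

$$\mathbb F_k=\{Q:\ 0\preceq Q\preceq I_{n_k},\ \operatorname{tr}Q\le r,\ Q_{ii}\le K/n_k\text{ for all }i\}.$$

Then $P_k^*\in\mathbb F_k$. For $Q\in\mathbb F_k$, the matrices $Q^{1/2}$, $Q$ and $Q^2$ are flat.

At nearly linear sample size, a few bad slices can dominate the spectral norm of the sampling error. We therefore test only against flat directions. For $M\in\mathbb R^{n_2\times n_3}$ define

$$\|M\|_\diamond=\max_{Q_2\in\mathbb F_2,\,Q_3\in\mathbb F_3}\|Q_2^{1/2}MQ_3^{1/2}\|_*.$$

For a tensor, let $\|\mathcal M\|_\diamond^2=\sum_b\|\mathcal M(b,:,:)\|_\diamond^2$.

**Lemma 3.3.** For $j\in\{2,3\}$ and $P\in\mathbb F_j$,

$$\|\mathcal M\times_2P_2^*\times_3P_3^*\|_F\le\|\mathcal M\|_\diamond,\qquad\|\mathcal M\times_j(I-P)\|_\diamond\le2\|\mathcal M\|_\diamond.$$

### 3.3. The Anchored Algorithm

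**Algorithm 2** (Anchored initialization). The inputs are a $\delta$-anchor $U$ and a number $\varepsilon_0\ge\|\mathcal X_*\|_F$. Put $A=\operatorname{Trim}_{\vartheta_0}U$ and $\mathcal S^0=0$. In round $t$, let $\varepsilon=4^{-t}\varepsilon_0$, and let $\Pi_k$ be the mode projectors of $\mathcal S^t$.

1. *Refit mode 1.* Let $\widehat{\mathcal S}$ minimize $\|\mathscr P_\Omega(\mathcal B-\mathcal O)\|_F$ over $\mathcal B$ in
$$\mathbb B=\{\mathcal S^t\times_1P+\mathcal C\times_1Q^{1/2}:\ P,Q\in\mathbb F_1,\ \|\mathcal C\|_F\le\varepsilon,\ \mathcal C=\mathcal C\times_2\Pi_2\times_3\Pi_3\}.$$
2. *Take a gradient step.* Put $\mathcal Y=\widehat{\mathcal S}-p^{-1}\mathscr P_\Omega(\widehat{\mathcal S}-\mathcal O)$.
3. *Use the anchor.* For $j=2,3$, let $P_j$ minimize $\|\mathcal Y\times_1A^\top\times_j(I-P)\|_\diamond$ over $P\in\mathbb F_j$ with $\|\mathcal S^t\times_j(I-P)\|_F\le\varepsilon$.
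4. *Sweep.* For $k=1,2,3$ in turn, set $P_k$ to a maximizer of $\|\mathcal Y\times_kP^{1/2}\times_{j\ne k}P_j\|_F^2$ over $P\in\mathbb F_k$.
5. *Retract.* Let $\Pi_k^+$ project onto the eigenvectors of $P_k$ with eigenvalue at least $1/2$. Put $\mathcal S^{t+1}=\mathscr H_{\boldsymbol r}(\mathcal Y\times_{k=1}^3\Pi_k^+)$.

Steps 1, 3 and 4 are semidefinite programs of polynomial size. Indeed, for $Q,H\succeq0$, one has $D=Q^{1/2}OH^{1/2}$ for some $\|O\|\le1$ exactly when $\begin{pmatrix}Q&D\\D^\top&H\end{pmatrix}\succeq0$. With $\operatorname{tr}H\le\varepsilon^2$, this describes the second summand in $\mathbb B$. With $Q\in\mathbb F_2$ and $H\in\mathbb F_3$, it expresses $\|M\|_\diamond$ as $\max\langle M,D\rangle$, which can be dualized. The objective of Step 4 is linear in $P$. As with SVDs, we treat these programs as solved exactly.

## 4. Recovery Guarantee

We first state the main result and then connect it to PRGD. The proofs are in Appendix B.

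**Theorem 4.1.** *Let $\mathcal X_*$ have rank $\boldsymbol r$, let $K\ge\mu^2r$ and $0<\delta\le1$, and suppose*

$$m\ \ge\ Cn\left(K^2\log n+\frac{r^{3/2}K^4}{\delta^2}\right).\tag3$$

*With high probability, the following holds simultaneously for all $\delta$-anchors and all $\varepsilon_0\ge\|\mathcal X_*\|_F$. The iterates of Algorithm 2 satisfy*

$$\|\mathcal S^t-\mathcal X_*\|_F\le4^{-t}\varepsilon_0\qquad\text{whenever}\quad4^{-t}\varepsilon_0\ge\frac{Cr^{3/4}K\tau}{\delta}\sqrt{\frac np}.$$

*In particular, if $\tau=0$, the bound holds for every $t$.*

When $\tau=0$, inequality (6) below allows the choice $\varepsilon_0=2p^{-1/2}\|\mathscr P_\Omega\mathcal X_*\|_F$, which is at most $3\|\mathcal X_*\|_F$. The same sampling estimates control PRGD.

**Proposition 4.2.** *Let $\tau=0$ and let $\mathcal X^0$ have rank $\boldsymbol r$. Assume one of the following.*

*(a) $K\ge\mu^2r$, $\ m\ge Cn(K^2\log n+K^4)$, and $\|\mathcal X^0-\mathcal X_*\|_F\le\sigma_{\min}/(C\sqrt n)$.*

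*(b) $K=4\nu^2\kappa^2r$, $\ m\ge Cn(K^2\log n+\kappa^2K^4)$, $\ \|\mathcal X^0-\mathcal X_*\|_F\le\sigma_{\min}/(C\sqrt r)$, and $\operatorname{Incoh}(\mathcal X^0)\le2\nu\kappa$.*

*With high probability, for all such $\mathcal X^0$ and all $t$, Algorithm 1 satisfies*

$$\|\mathcal X^{t+1}-\mathcal X_*\|_F\le0.3\,\|\mathcal X^t-\mathcal X_*\|_F.$$

Case (b) is included for comparison, since it has the algorithm and the starting conditions of Zhang et al. (2025). Case (a) yields the full guarantee.

**Corollary 4.3.** *Let $\tau=0$ and assume (3). With high probability, the following holds for every $\mathcal X^{\rm w}$ of rank at most $\boldsymbol r$ with $\|\mathcal X^{\rm w}-\mathcal X_*\|_F\le\sqrt{1-\delta^2}\,\sigma_{\min}$. Run Algorithm 2 with its mode-1 basis as anchor and with $\varepsilon_0$ as above, until $\sigma_{\min}(\mathcal S^t)\ge C\sqrt n\,4^{-t}\varepsilon_0$. This takes $O(\log(n\kappa))$ rounds. Started from $\mathcal S^t$ on the same sample, PRGD converges to $\mathcal X_*$ with contraction factor $0.3$.*

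This follows from Lemma 3.2, Theorem 4.1 and Proposition 4.2(a), because Weyl's inequality gives $|\sigma_{\min}(\mathcal S^t)-\sigma_{\min}|\le4^{-t}\varepsilon_0$.

## 5. Optimality of the Sample Size

We use the planted form of the usual hardness conjecture for random 3-XOR (cf. Feige, 2002; Alekhnovich, 2003; Barak & Moitra, 2016).

**Assumption 5.1** (Noisy 3-XOR). Fix any $\alpha>0$, and draw at most $N^{3/2-\alpha}$ independent uniform triples $(a,b,c)\in[N]^3$. In the planted model, $z\in\{\pm1\}^N$ is uniform and each triple has label $z_az_bz_c$, flipped independently with probability $1/4$. In the null model the labels are independent uniform signs. Every randomized polynomial-time test between the two models has advantage $o(1)$.

The hard instances are as follows. Take independent uniform $x,y,w\in\{\pm1\}^n$ and $\mathcal X_*=\frac12x\otimes y\otimes w$. Let $\mathcal O_{ijl}$ be $x_iy_jw_l$, flipped independently with probability $1/4$. Thus $r=K=1$ and $\tau=3/2$. Let $J=\{1,\dots,\lceil\delta^2n\rceil\}$, and let $U$ be the normalized restriction of $x$ to $J$. It is a $\delta$-anchor by Lemma 3.2.

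**Theorem 5.2.** *Suppose Assumption 5.1 holds and fix $\alpha>0$. Let $\delta(n)$ and $m(n)$ be efficiently computable, with*

$$n\le m\le\min\{n/(4\delta^2),\ n^{3/2-\alpha}\}.$$

*Given $U$ and the observed entries, any polynomial-time algorithm achieves $\|\widehat{\mathcal X}-\mathcal X_*\|_F\le\frac12\|\mathcal X_*\|_F$ only with probability $o(1)$.*

The term $n\log n$ is needed for exact recovery without any conjecture. If $m\le\frac12n\log n$, then with probability $1-o(1)$ some mode-2 slice is unobserved, and its sign is undetermined. Hence, for fixed $r,\mu$ and $\delta\ge n^{-1/4+\alpha}$, condition (3) has the optimal order for the guarantee of Theorem 4.1.

The radius is also sharp. For rank one, the zero tensor is at distance exactly $\sigma_{\min}$ and carries no information. Theorem 5.2 with $\delta=n^{-1/2}$ then rules out $n^{3/2-\alpha}$ entries.

Noise tolerance matters in these computational statements, since noiseless sign tensors of rank one can be completed by Gaussian elimination.

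## 6. Conclusion

For fixed rank and incoherence, a warm start with overlap $\delta$ in one mode reduces the cost of exact completion to $O(n\log n+n/\delta^2)$ entries. Three questions remain.

- *Rank and incoherence.* We do not claim that the exponents in (3) are optimal. The power of $\mu$ is higher than in some earlier bounds.
- *Cheaper rounds.* We have not tested Algorithm 2 numerically. It would be useful to replace its semidefinite programs by SVDs.
- *Higher order.* The corresponding trade-off for tensors of order four or more is not addressed here.

## A. Appendix

### Proof of Lemma 3.2

For $j=2,3$, the mode-1 space of $\mathcal X_*\times_jx^\top$ lies in the range of $U_1^*$. This gives part 1.

For part 2, let $U$ be the basis. Then

$$\|(I-UU^\top)U_1^*\|\,\sigma_{\min}\le\|(I-UU^\top)\mathscr M_1(\mathcal X_*)\|\le\|\mathcal X_*-\mathcal X^{\rm w}\|_F.$$

Hence $\sigma_{r_1}(U^\top U_1^*)\ge\delta$, and part 1 applies.

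For part 3, trimming changes a column $u$ by at most $\sum_{|u_i|>\vartheta_0}|u_i|\le1/\vartheta_0$ in $\ell_1$. Therefore

$$\|(U-\operatorname{Trim}_{\vartheta_0}U)^\top U_1^*\|_F\le\sqrt r\,\sqrt{K/n_1}/\vartheta_0=\delta/2.$$

The triangle inequality in Definition 3.1 finishes the proof. ∎

### Proof of Lemma 3.3

It suffices to treat one slice $M$. The first bound follows by taking $Q_j=P_j^*$. For the second, $\|Q_2^{1/2}P^{1/2}\|\le1$ gives

$$\|Q_2^{1/2}PMQ_3^{1/2}\|_*\le\|P^{1/2}MQ_3^{1/2}\|_*\le\|M\|_\diamond.$$

So $\|PM\|_\diamond\le\|M\|_\diamond$, and the triangle inequality applies. The case $j=3$ is symmetric. ∎

## B. Appendix

We use the following known results.

**(F1)** A matrix of size at most $n\times n$ whose entries are independent, centered, bounded by $L$ and of variance at most $q$ has norm $\lesssim\sqrt{nq}+L\sqrt{\log n}$ with high probability (Bandeira & van Handel, 2016, Corollary 3.12 and Remark 3.13).

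**(F2)** For independent centered symmetric $d\times d$ matrices with $\|X_i\|\le L$ and $\|\sum\mathbb EX_i^2\|\le v$, one has $\mathbb P(\|\sum X_i\|>u)\le2d\exp(-u^2/(2v+2Lu/3))$ (Tropp, 2012).

**(F3)** A matrix of inner products $\langle u_j,v_l\rangle$ with $\|u_j\|_2,\|v_l\|_2\le1$ lies in twice the convex hull of the rank-one sign matrices. This is Grothendieck's inequality; see Alon & Naor (2006).

**(F4)** If $\mathcal X$ has rank $\boldsymbol r$, then $\|(\mathscr I-\mathscr P_{\mathbb T_{\mathcal X}})\mathcal X_*\|_F\le7\|\mathcal X-\mathcal X_*\|_F^2/\sigma_{\min}$ (Cai et al., 2020, Lemma 5.2).

**(F5)** If $e=\|\mathcal W-\mathcal X_*\|_F\le\sigma_{\min}/8$, then the tensor $\mathscr H_{\boldsymbol r}(\operatorname{Trim}_\vartheta\mathcal W)$ of Algorithm 1 has incoherence at most $2\nu\kappa$ and error at most $e+C\sqrt r\,e^2/\sigma_{\min}$ (Cai, Li & Xia, 2023; restated as Lemma B.1 by Zhang et al., 2025).

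Let $\omega_{ijl}$ be the indicator of $(i,j,l)\in\Omega$.

**Lemma B.1.** *Let $m\ge n\log n$. Let $z_{ijl}$ be either $\omega_{ijl}-p$ or, if $\tau>0$, $\omega_{ijl}\mathcal E_{ijl}/\tau$. With high probability, for all vectors $f,g,h$,*

$$\Big|\sum_{i,j,l}z_{ijl}f_ig_jh_l\Big|\lesssim\sqrt{pnn_3}\,\|f\|_2\|g\|_2\|h\|_\infty.$$

*The same holds with the modes permuted.*

*Proof.* Put $q=pn_3$, $D=nq\ge\log n$, and $B_{ij}=\sum_l(\omega_{ijl}-p)$.

We first show that $\|B\|\lesssim\sqrt D$ with high probability. Let $L=C\sqrt{D/\log n}\ge C$. Then $\mathbb P(|B_{ij}|>L)\le2n^{-14}$. For $q\le n^{-1/2}$, this probability is at most $q^L$. For $q>n^{-1/2}$, use Bernstein's inequality with $L^2/q=C^2n/\log n$ and $L\ge Cn^{1/4}/\sqrt{\log n}$. So $B=\operatorname{Trim}_LB$ with high probability. By Cauchy–Schwarz, the trimmed entries have mean $O(\sqrt q\,n^{-7})$. Applying (F1) after centering proves the claim.

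It suffices to take $h$ a sign vector and $f,g$ in fixed $1/4$-nets of the unit spheres. There are at most $162^n$ such choices. Call $(i,j)$ *light* if $|f_ig_j|\le\sqrt D/n$, and *heavy* otherwise.

The sum over light pairs has independent centered terms bounded by $\sqrt D/n$, and variance at most $D/n$. By Bernstein's inequality it is $O(\sqrt D)$ except with probability $2e^{-7n}$. The same holds for $\sum_{\rm light}B_{ij}|f_ig_j|$. Take a union bound over all choices.

For heavy pairs, $\sum_l|z_{ijl}|\le B_{ij}+2q$ and $\sum_{\rm heavy}|f_ig_j|\le n/\sqrt D$. Their contribution is therefore at most

$$|f|^\top B|g|-\sum_{\rm light}B_{ij}|f_ig_j|+2qn/\sqrt D\lesssim\sqrt D.\qquad∎$$

Define $\mathscr D=p^{-1}\mathscr P_\Omega-\mathscr I$, the subspaces $\mathbb V_k=\{\mathcal T:\mathcal T=\mathcal T\times_{j\ne k}P_j^*\}$, and the norms

$$\|\mathcal T\|_{(k)}=\inf\Big\{\sum_a\|\mathcal C_a\|_F:\ \mathcal T=\sum_a\mathcal C_a\times_{j\ne k}F_{a,j},\ \text{all }F_{a,j}\text{ flat}\Big\}.$$

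Mode $k$ is unrestricted in $\|\cdot\|_{(k)}$. On $\mathbb V_k$ we have $\|\mathcal T\|_{(k)}\le\|\mathcal T\|_F$.

**Lemma B.2.** *Let $m\ge CK^2n\log n$. Put*

$$\eta=CK^2\sqrt{n/m},\qquad\xi=CK\tau\sqrt{n/p},\qquad\beta=CK\sqrt{(n\log n)/m}.$$

*With high probability, for all tensors $\mathcal T,\mathcal T'$,*

$$|\langle\mathscr D\mathcal T,\mathcal T'\rangle|\le\eta\|\mathcal T\|_{(k)}\|\mathcal T'\|_{(l)}\qquad(k\ne l),\tag4$$

$$|\langle p^{-1}\mathscr P_\Omega\mathcal E,\mathcal T\rangle|\le\xi\|\mathcal T\|_{(k)},\tag5$$

$$|\langle\mathscr D\mathcal T,\mathcal T'\rangle|\le\beta\|\mathcal T\|_F\|\mathcal T'\|_F\qquad(\mathcal T,\mathcal T'\in\mathbb V_k).\tag6$$

*Proof.* Let $F_2,F_3$ be flat, and let $g,g'$ be independent standard Gaussian vectors. Put $u_j=\|F_2(j,:)\|_2\operatorname{sign}(F_2g)_j$, and define $v$ likewise from $F_3$ and $g'$. The classical identity $\mathbb E[ug^\top]=\sqrt{2/\pi}\,F_2$ gives

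$$\mathcal C\times_2F_2\times_3F_3=\tfrac\pi2\,\mathbb E[c\otimes u\otimes v],\qquad c=\mathcal C\times_2g^\top\times_3g'^\top.$$

Here $u,v$ are flat and $\mathbb E\|c\|_2\le\|\mathcal C\|_F$. So it suffices to prove (4) and (5) for such rank-one tensors.

Take $\mathcal T=c\otimes u\otimes v$ and $\mathcal T'=u'\otimes c'\otimes v'$, with $u,v,u',v'$ flat. Lemma B.1, applied to the entrywise products $cu'$, $uc'$ and $vv'$, gives

$$|\langle\mathscr D\mathcal T,\mathcal T'\rangle|\lesssim\sqrt{\frac{nn_3}p}\sqrt{\frac K{n_1}}\sqrt{\frac K{n_2}}\,\frac K{n_3}\,\|c\|_2\|c'\|_2=K^2\sqrt{\frac nm}\,\|c\|_2\|c'\|_2.$$

This proves (4). For (5), apply the lemma to $c,u,v$, using $\|u\|_2\le\sqrt K$.

For (6) with $k=1$, put $w_{jl}=U_2^*(j,:)^\top\otimes U_3^*(l,:)^\top$. Then $\sum w_{jl}w_{jl}^\top=I$ and $\|w_{jl}\|_2^2\le K^2/(n_2n_3)$. By (F2) with $L=v=K^2n/m$ and a union bound, $\|\sum_{j,l}(\omega_{ijl}/p-1)w_{jl}w_{jl}^\top\|\le\beta$ for every $i$. Summing over the slices $i$ gives (6). ∎

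The rest of this appendix is deterministic on the event of Lemma B.2. This is why the anchor may depend on the data.

### Proof of Theorem 4.1

Let $\gamma\le1/2$ be a small absolute constant, fixed at the end. Constants hidden in $\lesssim$ do not depend on $\gamma$. Consider a round whose $\varepsilon$ is at least the noise threshold in the theorem, and put $\zeta=\gamma\delta r^{-3/4}\varepsilon$. If the constant in the theorem is large enough, then

$$\beta\le\gamma,\qquad\eta\le\gamma\delta r^{-3/4},\qquad\eta\varepsilon\le\zeta,\qquad\xi\le\zeta.$$

Write $\mathcal S=\mathcal S^t$. The induction hypothesis is

$$\|\mathcal S-\mathcal X_*\|_F\le\varepsilon,\qquad\text{each }\Pi_k/\sqrt2\text{ is flat}.\tag7$$

It holds for $\mathcal S^0=0$. We prove it for $\mathcal S^{t+1}$ with $\varepsilon/4$ in place of $\varepsilon$.

**Estimation of the refit.** Put $\mathcal B_*=\mathcal X_*\times_2\Pi_2\times_3\Pi_3$ and $\Delta=\widehat{\mathcal S}-\mathcal B_*$. We show that

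$$\|\Delta\|_{(1)}\le2\|\Delta\|_F\lesssim\zeta.\tag8$$

The first inequality holds because $\Delta=\Delta\times_2\Pi_2\times_3\Pi_3$.

We have $\mathcal B_*=\mathcal S\times_1P_1^*+(\mathcal B_*-\mathcal S)\times_1P_1^*$ and $\mathcal B_*-\mathcal S=(\mathcal X_*-\mathcal S)\times_2\Pi_2\times_3\Pi_3$. Hence $\mathcal B_*\in\mathbb B$.

The remainder $\mathcal H=\mathcal X_*-\mathcal B_*$ is orthogonal to $\Delta$. It is the sum of

$$\mathcal H_2=\mathcal X_*\times_2(I-\Pi_2)\in\mathbb V_2,\qquad\mathcal H_3=[\mathcal X_*\times_3(I-\Pi_3)]\times_1P_1^*\times_2\Pi_2.$$

By (7), $\|\mathcal H_j\|_F\le\varepsilon$ and $\|\mathcal H_j\|_{(j)}\lesssim\varepsilon$. Comparing the objective of Step 1 at $\widehat{\mathcal S}$ and at $\mathcal B_*$, and using (4) and (5), we get

$$p^{-1}\|\mathscr P_\Omega\Delta\|_F^2\le2\langle\mathscr D\mathcal H,\Delta\rangle+2\langle p^{-1}\mathscr P_\Omega\mathcal E,\Delta\rangle\lesssim\zeta\|\Delta\|_F.\tag9$$

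For a lower bound on the left side, split $\Delta$ into

$$\Delta_1=\Delta\times_2P_2^*\times_3P_3^*,\quad\Delta_2=\Delta\times_2(I-P_2^*),\quad\Delta_3=\Delta\times_2P_2^*\times_3(I-P_3^*).$$

Since $\widehat{\mathcal S},\mathcal B_*\in\mathbb B$, the tensor $\Delta$ is a sum of four terms $\pm\mathcal A\times_1F$. In each, $F$ is flat, and $\mathcal A$ is either $\mathcal S$ or a tensor $\mathcal C$ as in the definition of $\mathbb B$. In both cases $\mathcal A=\mathcal A\times_3\Pi_3$ and $\|\mathcal A\times_j(I-P_j^*)\|_F\le\varepsilon$. Such a term contributes

$$[\mathcal A\times_2(I-P_2^*)]\times_1F\times_3\Pi_3\quad\text{to }\Delta_2,\qquad[\mathcal A\times_3(I-P_3^*)]\times_1F\times_2P_2^*\quad\text{to }\Delta_3.$$

Thus $\|\Delta_j\|_{(j)}\lesssim\varepsilon$ for $j=2,3$. Also $\|\Delta+\Delta_1\|_{(1)}\le3\|\Delta\|_F$. By (6) and (4),

$$|\langle\mathscr D\Delta,\Delta\rangle|=|\langle\mathscr D\Delta_1,\Delta_1\rangle+\langle\mathscr D(\Delta_2+\Delta_3),\Delta+\Delta_1\rangle|\le\beta\|\Delta\|_F^2+O(\zeta\|\Delta\|_F).$$

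With (9), this gives $(1-\beta)\|\Delta\|_F^2\lesssim\zeta\|\Delta\|_F$, which proves (8).

**Estimation of the gradient step.** Put $\mathcal R=\widehat{\mathcal S}-\mathcal X_*=\Delta-\mathcal H$. Then

$$\mathcal Y=\mathcal X_*+\mathcal Z,\qquad\mathcal Z=-\mathscr D\mathcal R+p^{-1}\mathscr P_\Omega\mathcal E.$$

For each choice of $k$ there is a splitting

$$\mathcal R=\mathcal R_1+\mathcal R_2+\mathcal R_3,\qquad\|\mathcal R_j\|_{(j)}\lesssim\varepsilon\ \ (j=1,2,3),\qquad\mathcal R_k\in\mathbb V_k,\quad\|\mathcal R_k\|_F\lesssim\varepsilon.\tag{10}$$

For $k=1$ take $(\Delta_1,\ \Delta_2-\mathcal H_2,\ \Delta_3-\mathcal H_3)$. For $k=2$ take $(\Delta,-\mathcal H_2,-\mathcal H_3)$. For $k=3$ do the same after exchanging modes 2 and 3 in the splitting of $\mathcal H$.

Suppose $F_1,F_2,F_3$ are flat with $\|F_k\|\le1$. Then $\|\mathcal C\times_{k=1}^3F_k\|_{(l)}\le\|\mathcal C\|_F$ for every $l$. So (4), (5) and (10) give

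$$\|\mathcal Z\times_{k=1}^3F_k^\top\|_F\lesssim\zeta.\tag{11}$$

**Estimation of the anchor step.** Call $P\in\mathbb F_j$ *$\theta$-good* if

$$\|\mathcal X_*\times_j(I-P)\|_F\le2\varepsilon,\qquad\|\mathcal X_*\times_jP_j^*(I-P)\|_F\le\theta\varepsilon.$$

We show that Step 3 returns $O(\gamma)$-good matrices.

Let $a$ be a column of $A$. The quantity $\|\mathcal Z\times_1a^\top\|_\diamond$ is the maximum of $\langle\mathcal Z,a\otimes T\rangle$ over $T=Q_2^{1/2}OQ_3^{1/2}$ with $Q_j\in\mathbb F_j$ and $\|O\|\le1$. These tests satisfy

$$\|a\otimes T\|_{(1)}\le2,\qquad\|a\otimes T\|_{(2)}\le\frac{2\sqrt r}\delta\|Q_2^{1/2}O\|_F\le\frac{2r}\delta.$$

The first bound follows from (F3), since $Q_2^{1/2}O$ and $Q_3^{1/2}$ are flat and $\|a\|_2\le1$. The second holds because $\delta a/(2\sqrt r)$ and $Q_3^{1/2}$ are flat.

Use the first bound against $\mathscr D\mathcal H_2$, $\mathscr D\mathcal H_3$ and the noise. Use the second against $\mathscr D\Delta$. By (4), (5) and (8),

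$$|\langle\mathcal Z,a\otimes T\rangle|\lesssim\zeta+\eta\zeta r/\delta\lesssim r^{1/4}\zeta.$$

This is where the refit is needed: it makes $\Delta$ small enough to absorb the factor $1/\delta$. Summing squares over at most $r$ columns gives

$$\|\mathcal Z\times_1A^\top\|_\diamond\lesssim r^{3/4}\zeta=\gamma\delta\varepsilon.$$

By (7), $P_j^*$ is feasible in Step 3. Since $\mathcal X_*\times_j(I-P_j^*)=0$, Lemma 3.3 bounds its objective value by $2\|\mathcal Z\times_1A^\top\|_\diamond$. Optimality of $P_j$ and Lemma 3.3 then give

$$\|\mathcal X_*\times_1A^\top\times_jP_j^*(I-P_j)\|_F\le\|\mathcal X_*\times_1A^\top\times_j(I-P_j)\|_\diamond\le4\|\mathcal Z\times_1A^\top\|_\diamond.$$

Apply the $\delta/2$-anchor property of $A$ to each row of $P_j^*(I-P_j)$. This yields $\|\mathcal X_*\times_jP_j^*(I-P_j)\|_F\lesssim\gamma\varepsilon$. The other condition for goodness follows from the constraint in Step 3 and (7).

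**Estimation of the sweep.** Suppose the two matrices held fixed in an update of mode $k$ are $\theta$-good, with $\theta\le1$. We show that the maximizer $P$ satisfies

$$\rho:=\|\mathcal X_*\times_k(I-P)^{1/2}\|_F\lesssim(\theta+\sqrt\gamma)\varepsilon.\tag{12}$$

Since (10) is available for every $k$, we may take $k=1$. Put

$$L=\mathscr M_1(\mathcal X_*\times_2P_2\times_3P_3),\quad N=\mathscr M_1(\mathcal Z\times_2P_2\times_3P_3),\quad\rho_0=\|(I-P)^{1/2}L\|_F.$$

Goodness gives $\|\mathcal X_*-\mathcal X_*\times_2P_2^*P_2\times_3P_3^*P_3\|_F\le2\theta\varepsilon$. Hence

$$\rho\le\rho_0+2\theta\varepsilon.\tag{13}$$

By optimality, $\operatorname{tr}\big((P_1^*-P)(L+N)(L+N)^\top\big)\le0$. Expanding and using $P_1^*L=L$ gives

$$\rho_0^2\le2|\langle\mathcal Z,\mathcal T\rangle|+\|P^{1/2}N\|_F^2,\qquad\mathcal T=\mathcal X_*\times_1(I-P)\times_2P_2^2\times_3P_3^2.\tag{14}$$

The last term is $O(\zeta^2)$ by (11). Since $\|\mathcal T\|_{(1)}\le\rho$, the noise and the parts $\mathcal R_2,\mathcal R_3$ of (10) contribute $O(\zeta\rho)$ to $\langle\mathcal Z,\mathcal T\rangle$.

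To handle $\mathcal R_1$, put $F=(I-P)P_1^*$, so that $F/2$ is flat. Expand

$$\begin{aligned}\mathcal T={}&\mathcal X_*\times_1(I-P)-[\mathcal X_*\times_2(I-P_2^2)]\times_1F\times_3P_3^*\\&-[\mathcal X_*\times_3(I-P_3^2)]\times_1F\times_2P_2^2.\end{aligned}$$

The first term lies in $\mathbb V_1$ and has Frobenius norm at most $\rho$. Each bracket has Frobenius norm at most $4\varepsilon$, by goodness and $I-P_j^2=(I+P_j)(I-P_j)$. So the other two terms have $\|\cdot\|_{(2)}$ and $\|\cdot\|_{(3)}$, respectively, at most $8\varepsilon$. By (6) and (4),

$$|\langle\mathscr D\mathcal R_1,\mathcal T\rangle|\lesssim\beta\varepsilon\rho+\eta\varepsilon^2.$$

Now (13) and (14) give $\rho_0^2\lesssim\gamma\varepsilon(\rho_0+\varepsilon)$. Thus $\rho_0\lesssim\sqrt\gamma\,\varepsilon$, and (12) follows.

Both quantities in the definition of goodness are at most $\rho$. For small $\gamma$ we may therefore apply (12) three times in succession, starting from the output of Step 3. At the end of the sweep,

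$$\|\mathcal X_*\times_k(I-P_k)^{1/2}\|_F\lesssim\sqrt\gamma\,\varepsilon\qquad(k=1,2,3).$$

**Estimation of the retraction.** We have $\Pi_k^+\preceq2P_k$ and $I-\Pi_k^+\preceq2(I-P_k)$. In particular, $\Pi_k^+/\sqrt2$ is flat. By (11),

$$\|\mathcal Y\times_{k=1}^3\Pi_k^+-\mathcal X_*\|_F\le\sum_k\|\mathcal X_*\times_k(I-\Pi_k^+)\|_F+\|\mathcal Z\times_{k=1}^3\Pi_k^+\|_F\lesssim\sqrt\gamma\,\varepsilon.$$

The HOSVD multiplies this error by at most $1+\sqrt3$. It can only shrink the mode spaces, which preserves flatness. Fixing $\gamma$ small enough gives (7) for $\mathcal S^{t+1}$ with $\varepsilon/4$. ∎

### Proof of Proposition 4.2

Suppose $\mathcal X=\mathcal X^t$ satisfies the hypotheses made on $\mathcal X^0$. Write $\mathcal R=\mathcal X-\mathcal X_*$, $e=\|\mathcal R\|_F$ and $\mathbb T=\mathbb T_{\mathcal X}$. Each $\Pi_k/2$ is flat. In case (b) this is assumed. In case (a) it follows from $\|\Pi_k-P_k^*\|\le e/\sigma_{\min}\le n^{-1/2}$. Put

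$$b=\max_k\sqrt{n_k/K}\,\|\mathscr M_k(\mathcal R)\|_{2,\infty}.$$

In case (a), $b\le\sqrt n\,e\le\sigma_{\min}$. In case (b), flatness gives $b\lesssim\kappa\sigma_{\min}$.

**Estimation of the sampling error.** Split $\mathcal R$ into

$$\mathcal R_1=\mathcal R\times_2P_2^*\times_3P_3^*,\quad\mathcal R_2=\mathcal X\times_2(I-P_2^*),\quad\mathcal R_3=\mathcal X\times_2P_2^*\times_3(I-P_3^*).$$

Each part has Frobenius norm at most $e$, and $\|\mathcal R_j\|_{(j)}\lesssim e$.

Take $\mathcal T\in\mathbb T$ with $\|\mathcal T\|_F=1$ and decompose it by (2). The first summand is $O(1)$ in all three norms $\|\cdot\|_{(k)}$, so it contributes $O(\eta e)$ to $\langle\mathscr D\mathcal R,\mathcal T\rangle$. By symmetry it remains to treat $\mathcal T_1=\mathcal X\times_1B_1$. Here $\|\mathcal T_1\|_{(1)}\lesssim1$ and $\|B_1\|_F\le2/\sigma_{\min}$.

The parts $\mathcal R_2$ and $\mathcal R_3$ contribute $O(\eta e)$ by (4). For $\mathcal R_1$, write

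$$\mathcal T_1=\mathcal T_1\times_2P_2^*\times_3P_3^*+\mathcal R_2\times_1B_1+\mathcal R_3\times_1B_1.$$

The first term contributes at most $\beta e$ by (6). Factor $B_1=\Lambda F$, where $F$ is flat and $\Lambda$ is diagonal with $\Lambda_{ii}=\sqrt{n_1/K}\,\|B_1(i,:)\|_2$. Diagonal scaling commutes with $\mathscr D$ and preserves $\mathbb V_1$. So for $j=2,3$,

$$|\langle\mathscr D\mathcal R_1,\mathcal R_j\times_1B_1\rangle|=|\langle\mathscr D(\mathcal R_1\times_1\Lambda),\mathcal R_j\times_1F\rangle|\lesssim\eta\,b\|B_1\|_F\,e.$$

Altogether,

$$\|\mathscr P_{\mathbb T}\mathscr D\mathcal R\|_F\lesssim(\beta+\eta+\eta b/\sigma_{\min})\,e.$$

Under either sample size condition, this gives $\|\mathscr P_{\mathbb T}\mathscr D\mathcal R\|_F\le0.001e$.

**Estimation of the update.** The operator $\mathscr W$ is diagonal with entries in $[\lambda^{1/2},(2\lambda)^{1/2}]$. Hence $\mathscr J=\lambda^{1/2}(\mathscr P_{\mathbb T}\mathscr W\mathscr P_{\mathbb T})^{-1}$ is self-adjoint on $\mathbb T$ with spectrum in $[2^{-1/2},1]$. If $\mathcal G=0$, take $\mathscr J=\mathscr I$. Then

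$$\mathcal W-\mathcal X_*=(\mathscr I-\mathscr P_{\mathbb T})\mathcal R+(\mathscr I-\mathscr J)\mathscr P_{\mathbb T}\mathcal R-\mathscr J\mathscr P_{\mathbb T}\mathscr D\mathcal R.$$

By (F4), its norm is at most $(0.001+1-2^{-1/2}+0.001)e\le0.295e$. By (F5), $\mathcal X^{t+1}$ has error at most $0.3e$ and incoherence at most $2\nu\kappa$. Its rank is $\boldsymbol r$ because the error is below $\sigma_{\min}$. This closes the induction. ∎

## C. Appendix

### Proof of Theorem 5.2

We turn a completion algorithm into a test for noisy 3-XOR with $N=3n$ variables and $M=\lfloor N^{3/2-\alpha/2}\rfloor$ labelled triples.

Split the triples into two halves and keep a Poisson$(M/4)$ number from each. Up to total variation distance $o(1)$, the numbers of occurrences of the triples in each half are then independent Poisson$(\lambda)$ variables, where $\lambda=M/(4N^3)\asymp n^{-3/2-\alpha/2}$.

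**The anchored slices.** Sample $\Omega\cap(J\times[n]^2)$ directly. Form a bipartite graph on the mode-2 and mode-3 indices by joining $j$ and $l$ whenever some $(i,j,l)$ with $i\in J$ was sampled. The edges are independent. The expected degree is at most

$$n|J|p\le(\delta^2n+1)m/n^2\le\tfrac14+o(1).$$

By comparison with a subcritical branching process, all components have size $O(\log n)$ with probability $1-o(1)$. Assume this from now on.

Assign distinct XOR variables to the components and to the mode-1 indices outside $J$. Write $\phi(v)$ for the variable thereby assigned to an index $v$, treating the three index sets as disjoint. Draw independent uniform signs $s_v$ for all $3n$ indices. In the planted model, define

$$x_i=s_i\ \ (i\in J),\qquad x_i=s_iz_{\phi(i)}\ \ (i\notin J),\qquad y_j=s_jz_{\phi(j)},\qquad w_l=s_lz_{\phi(l)}.$$

These vectors are uniform and independent of the sampled cells. The reduction knows $x$ on $J$, so it knows the anchor. For a sampled cell with $i\in J$ we have $\phi(j)=\phi(l)$, so $x_iy_jw_l=s_is_js_l$ is also known. We output this value, flipped with probability $1/4$.

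**The other slices.** Put $p'=-\log(1-p)\le2n^{-3/2-\alpha}$. A triple of variables is the image under $\phi$ of $O(\log^2n)$ cells with $i\notin J$. Send each labelled triple of the first half to at most one of these cells, choosing each cell with probability $p'/\lambda$. This is possible because $p'\log^2n=o(\lambda)$.

By Poisson splitting, the cells receive independent Poisson$(p')$ numbers of labels. Each cell is therefore occupied independently with probability $p$. For an occupied cell, output its first label multiplied by $s_is_js_l$. In the planted model this equals $x_iy_jw_l$ with an independent flip. So the constructed instance is within total variation distance $o(1)$ of the distribution in Section 5.

Process the second half in the same way. This gives a validation set of cells with $i\notin J$, with fresh flips. Since $m\ge n$ forces $\delta^2\le1/4$, it has at least $m/2$ cells with probability $1-o(1)$.

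**The test.** Run the completion algorithm on the first instance. Accept if the average of the label times $\operatorname{sign}\widehat{\mathcal X}_{ijl}$ over the validation set exceeds $1/12$, where $\operatorname{sign}0=1$.

In the null model, the validation labels are uniform and independent of $\widehat{\mathcal X}$. The test accepts with probability $o(1)$.

In the planted model, suppose $\|\widehat{\mathcal X}-\mathcal X_*\|_F^2\le\frac14\|\mathcal X_*\|_F^2=n^3/16$. Each wrong sign contributes at least $1/4$ to the squared error, so at most $n^3/4$ signs are wrong. They form a fraction at most $1/3+o(1)$ of the cells with $i\notin J$. The validation average then has conditional mean at least $1/6-o(1)$. By Hoeffding's inequality, the test accepts with conditional probability $1-o(1)$.

The advantage of the test is thus at least the success probability of the algorithm minus $o(1)$. By Assumption 5.1, that success probability is $o(1)$. ∎
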